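\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Gr}{\mathfrak{G}}
\newcommand{\Co}{\mathscr{C}}
\newcommand{\EG}{\overline{\mathfrak{G}}}
\newcommand{\EC}{\overline{\mathscr{C}}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\ty}[1]{\mathsf{#1}}
\newcommand{\res}[1]{\langle #1\rangle}

\title{The Classification of Perfect Grid Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The perfect codes in finite $n$-dimensional grids with the Manhattan distance are classified for every dimension, all side lengths and every radius $t\geq 1$, the binary single-error-correcting ones being described only by their parameters. It is proved that a perfect code with at least two words is a pair of opposite corners, a zigzag along one long side of the grid, a four-word pinwheel in a square, a binary code with the parameters of a Hamming code, or the binary Golay code. In particular, a perfect code in $[0,m-1]^n$ with $m,n\geq 3$ has at most two words, and the only grids of dimension at least three with an efficient dominating set are the hypercubes of dimension $2^r-1$. This answers a question of Garc\'ia-Claro and Gutierrez, and completes the characterization for meshes that Livingston and Stout left open in 1990.
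\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $m_1,\dots,m_n\geq 2$ be integers, and let $[a,b]$ denote an interval of integers. The set $\Gr:=\prod_{i=1}^n[0,m_i-1]$ with the Manhattan distance $d(x,y)=\sum_i|x_i-y_i|$ is an $n$-dimensional grid. As a graph it is a Cartesian product of paths, known in the study of interconnection networks as a mesh. As an ambient space for codes it describes words over ordered alphabets, in which an error moves one symbol up or down by one level.

A set $\Co\subseteq\Gr$ is a \emph{$t$-perfect code} if the balls of radius $t$ centered at its elements partition $\Gr$. This is the case of grids in Biggs' theory of perfect codes in graphs \cite{Biggs}. For $t=1$ these sets are also called efficient, or perfect, dominating sets. Garc\'ia-Claro and Gutierrez \cite{GG} proved Hamming and Gilbert--Varshamov bounds for grid codes. They observed that a perfect code need not attain the Hamming bound, because balls near the boundary are smaller, and they asked for which $\Gr$ and $t$ a $t$-perfect code exists \cite[Section 3]{GG}.

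When all $m_i=2$, the answer is the theorem of van Lint, Tiet\"av\"ainen, and Zinoviev and Leontiev on binary perfect codes \cite{vanLint,Tiet,ZL}. Its tools are the sphere-packing condition and Lloyd's theorem, and both rely on a regularity that other grids do not have. Livingston and Stout \cite{LS} characterized the two- and three-dimensional meshes with a perfect dominating set, and they also considered larger radii. In higher dimensions they gave infinitely many examples but left the characterization open. To our knowledge it has remained open, even for $t=1$.

The corresponding problem in $\mathbb{Z}^n$ has received much more attention. Golomb and Welch \cite{GW} constructed perfect codes for $n\leq2$ and for $t=1$, and conjectured that no other parameters occur. Local obstructions for large radii were found by \v{S}pacapan \cite{Spac} and by Zhang and Zhou \cite{ZZ}, and a recent preprint of Chen, Huang and Luo \cite{CHL} proves the conjecture. By compactness \cite[Corollary 1.2]{CHL}, this excludes $t$-perfect codes in grids with $n\geq3$ and $t\geq2$ whose sides are all large in terms of $n$ and $t$. It does not apply to grids with a short side, or to $t=1$.

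The aim of this work is to answer the question for all grids and all radii (Theorem \ref{main}). Apart from the binary perfect codes, only three elementary families with at least two words exist. For $t\geq2$ the proof examines a code in two places. Near a corner, the codewords around a point form a linear space, and this forces $n\geq\frac34t^2+2t+2$ unless the code is elementary. One step inside the boundary, a congruence modulo $t+1$ shows that in such dimensions the grid must be a hypercube. No computer is used.

Two of our local descriptions have counterparts in $\mathbb{Z}^n$. The partition of directions in Lemma \ref{partition}, and the resulting deficit modulo $t+1$, appear in \cite[Section 3.1]{CHL}. The decomposition of pairs of directions in Lemma \ref{link} is used, together with a rank bound, in \cite{ZZ}. The count in Lemma \ref{twofull} follows the idea of Tits' inequality for Steiner systems \cite{Tits}. What is new here is the use of the boundary, and no theorem of these papers is needed. No novelty is claimed for the constructions, or for the low-dimensional cases covered by \cite{LS}.

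The manuscript is organized as follows. Section \ref{S2} fixes notation and states the two classical results that are used. Section \ref{S3} presents the constructions, the classification and its consequences. Section \ref{S4} gives local criteria for a code to be elementary and treats the plane. Sections \ref{S5} and \ref{S6} contain the corner bound and the divisibility argument for $t\geq2$. Finally, Section \ref{S7} deals with radius one.

\section{Preliminaries}\label{S2}

From now on $t\geq1$ and, unless stated otherwise, $\Co$ is a $t$-perfect code in $\Gr$ with $|\Co|\geq2$. Distinct codewords are at distance at least $2t+1$. A codeword \emph{covers} the points at distance at most $t$ from it. The coordinate $i$ is \emph{thin} if $m_i=2$ and \emph{long} otherwise, and $l$ denotes the number of long coordinates.

A \emph{direction} is one of the vectors $\pm e_i$. A vector $v\in\mathbb{Z}^n$ will be regarded as a multiset of directions, in which $\alpha$ has multiplicity $v_\alpha:=\max\{0,v\cdot\alpha\}$. Put
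\[
|v|:=\sum_\alpha v_\alpha,\qquad \Supp(v):=\{\alpha:v_\alpha>0\},\qquad \sigma(v):=|\Supp(v)|,\qquad \omega(u,v):=\sum_\alpha\min\{u_\alpha,v_\alpha\}.
\]
Since $|u-v|=|u|+|v|-2\omega(u,v)$, any two distinct codewords $x+u$ and $x+v$ satisfy
\begin{equation}\label{overlap}
2\omega(u,v)\leq|u|+|v|-2t-1.
\end{equation}
The \emph{reach} of a direction $\alpha$ at a point $x$ is the largest $j$ such that $x+j\alpha$ lies in the grid. The direction is \emph{available} if its reach is positive.

\begin{lemma}\label{partition}
If $d(x,\Co)=t$, then the sets $\Supp(c-x)$, with $c\in\Co$ and $d(c,x)\leq t+1$, partition the directions available at $x$.
\end{lemma}

\begin{proof}
Each neighbor $x+\alpha$ is covered by exactly one codeword $c$, and $d(c,x)\in\{t,t+1\}$. A codeword at one of these distances covers $x+\alpha$ if and only if $\alpha\in\Supp(c-x)$.
\end{proof}

\begin{theorem}[de Bruijn and Erd\H{o}s \cite{dBE}]\label{dbe}
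Let $N\geq2$, and consider a family of proper subsets of an $N$-set, each of size at least two, such that every pair of points lies in exactly one member. Then the family has at least $N$ members. If it has exactly $N$, then either all of them have the same size, or one has size $N-1$ and the others have size two.
\end{theorem}

\begin{theorem}[{\cite{vanLint,Tiet,ZL}; see \cite[Chapters 6 and 20]{MS}}]\label{binary}
If $\Gr=[0,1]^n$, then one of the following holds: $n=2t+1$ and $\Co$ is a pair of complementary words; $t=1$, $n=2^r-1$ and $|\Co|=2^{n-r}$; or $t=3$, $n=23$ and $\Co$ is equivalent to the binary Golay code.
\end{theorem}

\section{Perfect grid codes}\label{S3}

The names introduced below also apply to the codes obtained by permuting and reflecting coordinates.

\begin{example}[Antipodal pairs]
Let $\sum_{i=1}^n(m_i-1)=2t+1$. The distances from any point to two opposite corners add up to $2t+1$, so these corners form a $t$-perfect code.
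\end{example}

\begin{example}[Zigzags]\label{zigzag}
Write $\Gr=H\times[0,m_n-1]$, and suppose that the diameter $\partial:=\sum_{i<n}(m_i-1)$ of $H$ is at most $t$. Put $\lambda:=2t+1-\partial$, and let $h_0,h_1,\dots$ alternate between two opposite corners of $H$. A \emph{zigzag} is a code
\[
\{(h_j,\,y_0+j\lambda):0\leq j\leq J\},
\]
where $J\geq1$ and both $y_0$ and $m_n-1-y_0-J\lambda$ lie in $[0,t-\partial]$. Its minimum distance is $2t+1$, because $2\lambda\geq2t+2$. Two consecutive codewords are an antipodal pair for the layers between them, and the first and last codewords cover the remaining layers. Thus a zigzag is $t$-perfect. For instance, $\{000,113,006,119\}$ is $2$-perfect in $[0,1]^2\times[0,9]$.
\end{example}

\begin{example}[Pinwheels]\label{pinwheel}
In $[0,2t+1]^2$, the points $(0,t)$, $(t+1,0)$, $(2t+1,t+1)$ and $(t,2t+1)$ have disjoint $t$-balls of size $(t+1)^2$. Hence they form a $t$-perfect code, called a \emph{pinwheel}.
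\end{example}

\begin{theorem}[Classification]\label{main}
Let $n,t\geq1$ and $m_1,\dots,m_n\geq2$. A set $\Co\subseteq\Gr$ with $|\Co|\geq2$ is a $t$-perfect code if and only if one of the following holds:
\begin{enumerate}
\item $\Co$ is an antipodal pair of radius $t$.
\item $\Co$ is a zigzag of radius $t$.
\item $n=2$ and $\Co$ is a pinwheel of radius $t$.
\item $t=1$, $\Gr=[0,1]^n$ with $n=2^r-1$ and $r\geq3$, and $\Co$ has $2^{n-r}$ words and minimum distance $3$.
\item $t=3$, $\Gr=[0,1]^{23}$, and $\Co$ is equivalent to the binary Golay code.
\end{enumerate}
\end{theorem}

\begin{proof}
All the listed codes are perfect. The converse is assembled from the next four sections. For $n\leq2$ it is Theorem \ref{plane}. Let $n\geq3$, and suppose that $\Co$ is neither an antipodal pair nor a zigzag. Then $\Gr=[0,1]^n$, by Theorem \ref{hyper} if $t\geq2$ and by Theorem \ref{one} if $t=1$. The rest follows from Theorem \ref{binary}.
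\end{proof}

\begin{corollary}
Let $2\leq m_1\leq\dots\leq m_n$, $t\geq1$ and $\partial=\sum_{i<n}(m_i-1)$. Then $\Gr$ can be partitioned into $t$-balls if and only if one of the following holds:
\begin{enumerate}
\item $\sum_i\lfloor m_i/2\rfloor\leq t$, or $\sum_i(m_i-1)=2t+1$.
\item $\partial\leq t$ and $0\leq m_n-1-J(2t+1-\partial)\leq2(t-\partial)$ for some integer $J\geq1$.
\item $\Gr=[0,2t+1]^2$.
\item $\Gr=[0,1]^n$, and either $t=1$ and $n+1$ is a power of two, or $(n,t)=(23,3)$.
\end{enumerate}
In particular, the grids with an efficient dominating set are the paths, the grids $[0,1]\times[0,2J]$, the grid $[0,3]^2$, and the hypercubes of dimension $2^r-1$. Moreover, if $m,n\geq3$, then a $t$-perfect code in $[0,m-1]^n$ has at most two words.
\end{corollary}

\begin{proof}
A single ball can cover $\Gr$ exactly when $\sum_i\lfloor m_i/2\rfloor\leq t$. A zigzag runs along a side whose length exceeds the sum of the others, since $\lambda>\partial$. Now apply Theorem \ref{main}.
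\end{proof}

\begin{remark}
It is also asked in \cite{GG} whether two $t$-perfect codes in the same grid can have different sizes. They cannot, by a standard argument (see \cite{BBS} for $t=1$). A code of minimum distance at least $2t+1$ has at most one word in each ball of a $t$-perfect code, so every perfect code has maximum size.
\end{remark}

\section{Adjacent codewords}\label{S4}

Two codewords $c,c'$ are \emph{adjacent} if $d(c,c')=2t+1$. Such a pair exists, because some edge of the grid joins two different balls. For an adjacent pair put $d_i:=|c_i-c_i'|$, let $I$ be the box with opposite corners $c$ and $c'$, and let
\[
M:=\{x\in I:d(x,c)\in\{t,t+1\}\}.
\]
The set $M$ induces a connected graph. Indeed, two points of $I$ at distance $t$ from $c$ are joined inside $I$ by alternately moving one step away from $c$ and one step towards it, and every other point of $M$ is a neighbor of such a point.

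An \emph{exit} at $x\in M$ is a direction $\gamma$ with $x+\gamma\in\Gr\setminus I$. Equivalently, it is an available direction outside $\Supp(c-x)\cup\Supp(c'-x)$. An exit is \emph{short} if its coordinate $i$ has $d_i\leq t$.

Suppose that $d_i\leq t$ and $d_i<m_i-1$. Then the grid extends beyond one of the faces $x_i=c_i$, $x_i=c_i'$ of $I$. This face has $c$ or $c'$ as a corner and has diameter at least $t+1$. So it contains an edge of $M$, and the two ends of that edge have a common short exit.

\begin{lemma}\label{straight}
If some adjacent pair has no short exit, then $\Co$ is an antipodal pair or a zigzag.
\end{lemma}

\begin{proof}
By the preceding paragraph, $d_i=m_i-1$ whenever $d_i\leq t$. If this applies to every $i$, then $I=\Gr$ and $\Co=\{c,c'\}$. Otherwise exactly one coordinate, say the last, has $d_n\geq t+1$. In the notation of Example \ref{zigzag} we then have $\partial\leq t$, and we may write $c=(h_0,y)$ and $c'=(h_1,y+\lambda)$.

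If $m_n-1-y-\lambda>t-\partial$, then $x=(h_0,y+\lambda+t-\partial)$ is at distance $t$ from $c'$, and $e_n$ is available at $x$. All directions available at $x$ in the first $n-1$ coordinates belong to $\Supp(c'-x)$. By Lemma \ref{partition}, $x+(t+1)e_n=(h_0,y+2\lambda)$ is a codeword. Repeating this argument at both ends produces a zigzag contained in $\Co$. It is perfect, so it equals $\Co$.
\end{proof}

\begin{theorem}\label{plane}
If $n\leq2$, then $\Co$ is an antipodal pair, a zigzag or a pinwheel.
\end{theorem}

\begin{proof}
By Lemma \ref{straight} we may assume that $n=2$ and that the ends $x,x'$ of an edge of some $M$ have a common exit $\gamma$. Neither $c$ nor $c'$ covers $x+\gamma$ or $x'+\gamma$. These two points lie in different balls, because a ball containing an edge contains all the neighbors of one of its ends. So there is a \emph{crossing}, that is, a unit square whose vertices lie in four different balls.

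Each vertex of a crossing is at distance $t$ from its codeword, and the vector to that codeword uses only directions pointing out of the square. Two neighboring vertices cannot use the same direction, as their codewords would be at distance at most $2t-1$. So each vertex uses exactly one direction, and the four codewords form a pinwheel in a square $S\subseteq\Gr$.

Suppose that $\Gr\neq S$, and take coordinates in which this pinwheel is the one in Example \ref{pinwheel}. If the grid extends beyond the left side of $S$, then the first paragraph, applied to $(0,2t)$ and $(0,2t+1)$, shows that $[-1,0]\times[2t,2t+1]$ is a crossing. Its pinwheel extends beyond the top of $S$. By rotational symmetry, the grid extends beyond all four sides of $S$, and there is a further crossing on each side. Since $\Gr$ is larger than $S$, the same conclusion holds for every crossing. This is impossible for a leftmost one.
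\end{proof}

In higher dimensions, a single point without exits is enough.

\begin{lemma}\label{noexit}
Let $n\geq3$ and $t\geq2$. If, for some adjacent pair, a point of $M$ has no exit, then $\Co$ is an antipodal pair or a zigzag.
\end{lemma}

\begin{proof}
By Lemma \ref{straight} it suffices to exclude short exits. Suppose that there is one, and take a shortest path in $M$ from the given point to a point $x$ with a short exit. A point of $M$ with an exit that is not short has the form $c\pm(t+1)e_i$ or $c'\pm(t+1)e_i$, and so it has only one neighbor in $M$. Hence the predecessor $x-\gamma$ of $x$ on the path has no exit at all, and $\gamma$ is the only exit at $x$. By Lemma \ref{partition}, $c'':=x+(t+1)\gamma$ is a codeword.

By symmetry assume that $d(x,c)=t$. Then $-\gamma$ has multiplicity between $1$ and $t$ in $c'-x$. Thus $c-x$ and $c'-x$ each involve a coordinate other than that of $\gamma$, and together they involve all $n-1\geq2$ of these coordinates. Choose $\alpha\in\Supp(c'-x)$ and $\beta\in\Supp(c-x)$ so that $\alpha,\beta,\gamma$ lie in three different coordinates.

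None of $c,c',c''$ covers $x+\alpha+\gamma$. So this point is covered by a codeword $x+v$ with $|v|=t+2$ and $\alpha,\gamma\in\Supp(v)$. By \eqref{overlap},
\[
\omega(v,c-x)=0,\qquad\omega(v,c'-x)\leq1,\qquad\omega(v,c''-x)\leq1.
\]
It follows that $v=(t+1)\alpha+\gamma$ and that $\alpha$ has multiplicity one in $c'-x$.

Now $x':=x+\alpha+\beta$ lies in $M$, and its exits are $\alpha$, $\gamma$ and possibly $\beta$. By Lemma \ref{partition}, they are partitioned by the supports of vectors $u$ with $|u|=t+1$ and $x'+u\in\Co$. Compare $u+\alpha+\beta$ with $(t+1)\gamma$ and with $v$ in \eqref{overlap}. This gives $u_\gamma\leq1$ and $\min\{u_\alpha+1,t+1\}+u_\gamma\leq2$. Since $t\geq2$, we get $u_\alpha+u_\gamma\leq1$. Hence $\alpha$ and $\gamma$ belong to different vectors $u$, and both of these contain $\beta$, a contradiction.
\end{proof}

\section{The corner bound}\label{S5}

In this section and the next, $n\geq3$ and $t\geq2$. It is convenient to add a parity check. Let
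\[
\nu:=n+1,\qquad\EG:=\Gr\times[0,1],\qquad\EC:=\{(c,\,|c|\bmod2):c\in\Co\}.
\]
The code $\EC$ has minimum distance at least $2t+2$. Every $x\in\EG$ is within distance $t+1$ of a codeword. So, by parity, every $x$ with $|x|\equiv t\pmod2$ is covered by exactly one codeword.

If $c\in\EC$ and $d(x,c)\leq t$, let $O(x)$ be the set of \emph{outward} directions at $x$, that is, the available directions that increase the distance to $c$. Let $z$ be at distance exactly $t$ from $c$, and put $N:=|O(z)|$. A \emph{line} at $z$ is a vector $v$ with $|v|=t+2$ and $z+v\in\EC$. It \emph{contains} $\alpha$ if $v_\alpha\geq1$ and \emph{repeats} $\alpha$ if $v_\alpha\geq2$. It is \emph{full} if it repeats no direction, that is, if $\sigma(v)=t+2$. Let $\Delta$ be the number of lines at $z$ that are not full.

\begin{lemma}\label{link}
Every line at $z$ has its support in $O(z)$. Two distinct, non-opposite directions of $O(z)$ are contained in exactly one line. Every direction of $O(z)$ with reach at least two is repeated in exactly one line. In particular, $\Delta$ is at most the number of these directions.
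\end{lemma}

\begin{proof}
The first assertion follows from $d(c,z+v)\geq2t+2$. Let $\alpha,\gamma\in O(z)$ with $\gamma\neq-\alpha$ and $z+\alpha+\gamma\in\EG$, where $\gamma=\alpha$ is allowed. This point is covered by exactly one codeword $z+v$, which is not $c$. Then $|v|\geq t+2$, so $|v|=t+2$ and $\alpha+\gamma$ is a submultiset of $v$. Conversely, every line with this submultiset gives a codeword covering the point.
\end{proof}

Put $Q:=\lfloor(t+2)^2/4\rfloor$.

\begin{lemma}\label{twofull}
Suppose that $O(z)$ has no two opposite directions and that there are at least two full lines at $z$. Then one of the following holds:
\begin{enumerate}
\item $N\bigl((t+1)(t+2)-N+1\bigr)\leq\sum_v\sigma(v)\bigl(t+2-\sigma(v)\bigr)\leq Q\Delta$, where $v$ runs over the lines.
\item Some direction is contained in all full lines, and at least $(t+1)^2$ lines that are not full do not contain it.
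\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\alpha$ lies in all full lines. The $(t+1)^2$ lines joining the other directions of two full lines are distinct and avoid $\alpha$, which gives (2). Otherwise every direction lies outside some full line, and so it is contained in at least $t+2$ lines. Thus $\sum_v\sigma(v)\geq N(t+2)$. Multiplying by $t+1$ and subtracting $\sum_v\sigma(v)(\sigma(v)-1)=N(N-1)$ gives (1).
\end{proof}

\begin{theorem}[Corner bound]\label{corner}
Let $n\geq3$ and $t\geq2$, and suppose that $\Co$ is neither an antipodal pair nor a zigzag. Then
\[
\nu\geq(t+1)(t+2)-Q+2\geq\tfrac34t^2+2t+3.
\]
If $t=2$ and $l\geq1$, then moreover $\nu\geq11$, with $\nu\geq12$ if $l\leq7$ and $\nu\geq13$ if $l\leq5$.
\end{theorem}

\begin{proof}
Let $c\in\Co$ cover the origin, so that $c$ has at most $t$ nonzero coordinates. A corner of $\Gr$ farthest from $c$ differs from $c$ in every coordinate and is at distance at least $2t+1$ from it. On a shortest path to this corner, choose $w$ with $d(w,c)=t$ that differs from $c$ in at least two coordinates, including all those where $c$ is nonzero. Append the parity bit of $c$ to both points, and write $c$ and $z$ for the results. Then $O(z)$ has no opposite directions and $2\leq N\leq\nu$. It contains the direction of the added coordinate, which will be denoted by $\infty$. As $\infty$ has reach one, $\Delta\leq N-1$.

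We claim that there are at least two full lines at $z$. A line with support $O(z)$ would give a codeword of $\Co$ adjacent to the one covering $w$, with no exit at $w$. Lemma \ref{noexit} excludes this, so Theorem \ref{dbe} applies to the supports of size at least two. If the claim fails, there are at most $N$ lines. Then there are exactly $N$, and exactly one is full. Its support $L$ has $N-1=t+2$ elements, and the other supports are the pairs $\{\alpha,\gamma\}$, where $\alpha\in L$ and $\gamma$ is the remaining direction. Either $\gamma=\infty$, or $\gamma$ is repeated in the line with support $\{\infty,\gamma\}$. In both cases $(t+1)\alpha+\gamma$ is a line for every $\alpha\in L\setminus\{\infty\}$.

Choose $\beta\in\Supp(c-z)$ with $\beta\neq-\gamma$, and put $z':=z+\beta+\gamma$ and $L':=L\setminus\{-\beta\}$. Then $d(z',c)=t$, $|L'|\geq3$, and
\[
L'\subseteq O(z')\subseteq L'\cup\{\gamma,\beta,-\beta\}.
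\]
For $\alpha\in L'\setminus\{\infty\}$, the vector $(t+1)\alpha-\beta$ is a line at $z'$. Therefore the line $v$ at $z'$ through two directions of $L'$ repeats neither of them and does not contain $-\beta$. The codeword $z+\sum_{\alpha\in L}\alpha$ is at distance $t+4$ from $z'$, so by \eqref{overlap} $v$ contains no third direction of $L'$. Hence $v$ contains $\beta$ or $\gamma$. Three directions of $L'$ now give three distinct lines that meet pairwise in $L'$, and two of them also share $\beta$ or $\gamma$. This contradicts Lemma \ref{link} and proves the claim.

Apply Lemma \ref{twofull}. In case (1), $\Delta<N$ gives $N-1>(t+1)(t+2)-Q$. In case (2), $N\geq(t+1)^2+1\geq(t+1)(t+2)-Q+2$, because $Q\geq t+2$. This proves the first assertion.

Now let $t=2$ and $l\geq1$, so that $\nu\geq10$. We choose $z$ again, according to the codeword $c\in\Co$ covering the origin. If $|c|=2$, move from $c$ to the origin. If $c=e_i$, move to some $e_j$ with $j\neq i$ and $j\leq n$. In both cases keep the parity bit. If $c=0$, make one step in a long coordinate and one in the added coordinate. In all cases $O(z)$ has no opposite directions, $\nu-2\leq N\leq\nu-1$, and $\Delta\leq\min\{l,N\}$. If $N=8$, then $\infty\in O(z)$ and $\Delta\leq7$. The full lines therefore contain at least $\binom N2-3\Delta>6$ pairs, so there are at least two of them.

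In case (1) of Lemma \ref{twofull} we have $N(13-N)\leq4\Delta$, so $N\geq9$. If $N=9$, the lines that are not full are nine lines with supports of size two. This leaves $27$ pairs for the full lines, and $27$ is not a multiple of $6$. If $N=10$ then $l\geq8$, and if $N=11$ then $l\geq6$. In case (2) we have $l\geq9$ and $N\geq9$. If $N=9$, all lines through the common direction are full, which gives $3\mid8$. The assertion follows from $\nu\geq N+1$.
\end{proof}

\begin{example}
For the Golay code, $\nu=24$ and $N=21$, and the lines at any $z$ are full and form the projective plane of order four. The bound in Theorem \ref{corner} is $\nu\geq16$.
\end{example}

\section{Divisibility near the boundary}\label{S6}

Let $\res a\in[0,t]$ denote the remainder of an integer $a$ modulo $t+1$. Let $z$ be at distance $t$ from $c\in\EC$, and put $\rho:=\res{1-N}$. Each coordinate has a \emph{type} at $z$, determined by the reaches of its outward directions, and a \emph{score}:
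\[
\begin{array}{c|c|c|c}
\text{type}&\text{reaches}&\text{score}&\text{score if }\rho=t-1\\ \hline
\ty Z&\text{no outward direction}&0&0\\
\ty A&1&\rho&t-1\\
\ty B&\geq2&\res{\rho-1}-t&-2\\
\ty C&1\text{ and }1&2\res{\rho+1}&2t\\
\ty D&1\text{ and }\geq2&\rho+\res{\rho+1}-t&t-1\\
\ty E&\geq2\text{ and }\geq2&2\rho-2t&-2
\end{array}
\]
Let $s(z)$ be the sum of the scores of the $\nu$ coordinates. We first show that $s(z)$ cannot be large at all points of a suitable family. We then find such a family, with large scores, next to the boundary. Put
\[
X:=\max_{j\in[0,t]}\bigl(j^2(t+1-j)-j\bigr)\leq\tfrac4{27}(t+1)^3,\qquad Y:=\lfloor t^2/4\rfloor.
\]

\begin{lemma}\label{score}
Let $c\in\EC$, $d(y,c)=t-1$ and $\emptyset\neq K\subseteq O(y)$. Let $R$ be the number of directions in $O(y)$ with reach at least three. Then
\begin{equation}\label{up1}
\min_{\kappa\in K}s(y+\kappa)\leq R\,\min\{Y,X/|K|\}.
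\end{equation}
In particular, if $R\leq|K|+r$ with $r\geq0$, then
\begin{equation}\label{up2}
\min_{\kappa\in K}s(y+\kappa)\leq X+r\min\{Y,X/|K|\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=y+\kappa$. For $\alpha\in O(z)$ put
\[
\delta_\alpha:=\sum_{v:\,v_\alpha\geq1}\bigl(t+1-\sigma(v-\alpha)\bigr)\geq0,
\]
where $v$ runs over the lines at $z$. By Lemma \ref{link}, the sets $\Supp(v-\alpha)$ partition the directions $\gamma\in O(z)$ with $\gamma\neq-\alpha$ and $z+\alpha+\gamma\in\EG$. Writing $\mathbf1(\cdot)$ for an indicator, we obtain
\[
\delta_\alpha\equiv\rho+\mathbf1(-\alpha\in O(z))-\mathbf1(\alpha\text{ has reach}\geq2)\pmod{t+1}.
\]
Each $\delta_\alpha$ is at least its remainder. Comparing with the table gives $s(z)\leq\sum_\alpha\delta_\alpha-tN_2$, where $N_2$ is the number of outward directions with reach at least two.

Let $\gamma$ be one of these $N_2$ directions, let $v$ be the line that repeats it, and let $\mu_\gamma:=v_\gamma$. The number $t+1-\sigma(v-\alpha)$ counts the surplus copies of directions in $v-\alpha$. So the copies of $\gamma$ contribute $\sigma(v)(\mu_\gamma-1)-1$ to $\sum_\alpha\delta_\alpha$. Since $\sigma(v)\leq t+3-\mu_\gamma$, this is at most $t+(\mu_\gamma-2)(t+2-\mu_\gamma)$. Hence
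\begin{equation}\label{excess}
s(z)\leq\sum_\gamma(\mu_\gamma-2)(t+2-\mu_\gamma),
\end{equation}
and each term is at most $Y$.

Now fix $\gamma$ and let $\kappa$ vary. A nonzero term comes from a codeword $y+u$ with $|u|=t+3$, $u_\gamma\geq3$ and $\kappa\in\Supp(u)$. Then $\gamma$ is one of the $R$ directions in the statement. The codeword covers $y+3\gamma$, so it does not depend on $\kappa$. Put $j:=t+3-u_\gamma\in[0,t]$. There are at most $j$ possible directions $\kappa\neq\gamma$, and each gives the term $(t+1-j)(j-1)$. The direction $\kappa=\gamma$ gives $(t-j)j$. The total is at most $j^2(t+1-j)-j\leq X$. Averaging \eqref{excess} over $K$ proves \eqref{up1}, and \eqref{up2} follows.
\end{proof}

\begin{lemma}\label{numbers}
Let $\nu$ be an integer with $\nu\geq\frac34t^2+2t+3$, and $\nu\geq11$ if $t=2$. Then
\begin{gather}
\nu\geq\max\{5t+1,\ 7t-5,\ 6t-5+Y\},\label{n1}\\
2X<(t-1)(\nu-3t+2),\label{n2}
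\end{gather}
and, if $t\geq3$,
\begin{equation}\label{n3}
(t-1)(\nu-2)-2t^2>\tfrac32X,\qquad(t-1)\nu-2t^2>X+tY.
\end{equation}
\end{lemma}

\begin{proof}
For $t=2$ use $\nu\geq11$, $X=2$, $Y=1$. For $t=3$ use $\nu\geq16$, $X=6$, $Y=2$. For $t=4+j$ with $j\geq0$, replace $\nu$, $X$, $Y$ by $\frac34t^2+2t+3$, $\frac4{27}(t+1)^3$, $\frac14t^2$. Then \eqref{n1} follows from $(3t-8)(t-4)\geq0$ and $(t-4)^2\geq0$. In the other three inequalities, the larger side exceeds the smaller by
\[
\frac{49j^3+303j^2+624j+212}{108},\quad\frac{19j^3+177j^2+444j+116}{36},\quad\frac{38j^3+327j^2+852j+268}{108}.\qedhere
\]
\end{proof}

Types are also defined at $c$ itself, where every available direction is outward. There, type $\ty A$ means thin and type $\ty Z$ does not occur. We shall move from $c$ to a point $z$ by $t$ unit steps in distinct coordinates. There are three kinds of steps.
\begin{itemize}
\item A \emph{lift} is the step in a coordinate of type $\ty B$. The type becomes $\ty A$ or $\ty B$, and the number of outward directions does not change.
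\item A \emph{flat step} is the step in a coordinate of type $\ty A$, which becomes $\ty Z$, or a step along a direction of reach at least two in a coordinate of type $\ty D$ or $\ty E$, which becomes $\ty A$ or $\ty B$. One outward direction is lost.
\item A \emph{drop} is a step along a direction of reach one in a coordinate of type $\ty C$ or $\ty D$, which becomes $\ty Z$. Two outward directions are lost.
\end{itemize}
Thus replacing a flat step by a drop adds $1$ to $\rho$, and replacing it by a lift subtracts $1$, modulo $t+1$.

\begin{theorem}\label{hyper}
Let $n\geq3$ and $t\geq2$. If $\Co$ is neither an antipodal pair nor a zigzag, then $\Gr=[0,1]^n$.
\end{theorem}

\begin{proof}
Suppose that $l\geq1$. By Theorem \ref{corner}, Lemma \ref{numbers} applies. Choose $x_0\in\EG$ with all long coordinates equal to $1$ and $|x_0|\equiv t\pmod2$, and let $c\in\EC$ cover it. Let $k$, $g$, $q$ be the numbers of coordinates of types $\ty A$, $\ty C$, $\ty D$ at $c$, and let $h$ be the number of those of type $\ty B$ or $\ty E$. Then $k\geq1$, $l=g+q+h$ and $\nu=k+l$.

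A coordinate of type $\ty B$ or $\ty E$ has $c_i\neq1$, and it has $c_i\geq3$ if it carries two directions of reach at least three. Therefore $h\leq t$, and these coordinates carry at most $t$ such directions in total. A coordinate of type $\ty D$ carries at most one.

In each case below, the first $t-1$ steps lead to a point $y$, and $K$ is a set of choices for the last step. We bound $s=s(y+\kappa)$ from below for all $\kappa\in K$ and contradict Lemma \ref{score}.

\medskip
\noindent\textbf{Case 1: $k+q\geq t$ and $g+q\geq t$.}
For every $j\in[0,t]$ one can make $t-j$ flat steps in coordinates of type $\ty A$ or $\ty D$, followed by $j$ drops. Choose $j$ so that $\rho=t-1$. For the flat steps that lead to $y$, use type $\ty A$ for as long as possible. If $j\geq1$, let $K$ contain one drop for each unused coordinate of type $\ty C$ or $\ty D$. If $j=0$, let it contain one flat step for each unused coordinate of type $\ty A$ or $\ty D$.

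Let $f$ be the number of flat steps made in type $\ty D$, and let $g'$ be the number of coordinates of type $\ty C$ untouched by all $t$ steps. The table gives
\begin{equation}\label{low}
s\geq(t-1)(\nu-h-t)-2h-2f+(t+1)g'\geq(t-1)\nu-2t^2-2f+(t+1)g'.
\end{equation}
Since $k\geq1$, we have $f\leq t-1$, and at most $t-2$ of these $f$ steps precede the last step. Hence $R\leq|K|+2t-2$, and $R\leq|K|+t$ if none of them precedes it.

\emph{Let $t\geq3$.} If $|K|\geq4(t-1)$, the bound \eqref{up2} is at most $\frac32X$, contrary to \eqref{low} and \eqref{n3}. Otherwise, at least
\[
(\nu-2t+1)-(4t-5)\geq Y+1
\]
unused coordinates of type $\ty A$, $\ty C$ or $\ty D$ do not contribute to $K$, by \eqref{n1}. If $j\geq1$, they have type $\ty A$. Then $f=0$, and the bound \eqref{up2} is at most $X+tY$, contrary to \eqref{low} and \eqref{n3}. If $j=0$, they have type $\ty C$. Then \eqref{low}, \eqref{n3} and $3Y\geq t-3$ give
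\[
s>X+tY-2(t-1)+(t+1)(Y+1)\geq X+(2t-2)Y,
\]
again contrary to \eqref{up2}.

\emph{Let $t=2$.} If $j\geq1$, then $f=0$ and $s\geq\nu-8$. If $j=0$ and some coordinate has type $\ty B$, use instead a lift followed by a drop, with $K$ as for $j\geq1$. This gives the same $\rho$, and $s\geq\nu-7$. In both situations $R\leq|K|+2$ and $|K|\geq l-3$. The bound \eqref{up2} is then $2+2\min\{1,2/|K|\}$. It is less than $3$ if $l\geq8$, less than $4$ if $l\geq6$, and always less than $5$. By Theorem \ref{corner} it is less than $\nu-8$, a contradiction.

There remains $j=0$ with no coordinate of type $\ty B$. If $h\leq1$, keep the original steps. If $h=2$, both coordinates of type $\ty E$ have $c_i=2$. Then take as the first step the flat step from $2$ to $1$ in one of them, which produces type $\ty A$, and let $K$ contain one flat step for each coordinate of type $\ty A$ or $\ty D$ at $c$. In both situations $s\geq\nu-7+3g\geq4+3g$ and $R\leq|K|+2$. The bound \eqref{up2} is at most $4$. It is less than $4$ if $g=0$, because then $|K|\geq\nu-3$. This is a contradiction.

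\medskip
\noindent\textbf{Case 2: $k+q<t$.}
Put $p:=\nu-g\leq2t-1$, so that $g\geq3t+2$ by \eqref{n1}. Start from $t$ drops in coordinates of type $\ty C$. Select $\min\{p,t-1\}$ coordinates of other types, one of them thin. Each offers a flat step or a lift, and substituting it for one of the first $t-1$ drops subtracts $1$ or $2$ from $\rho$. The thin one subtracts $1$, so every amount from $0$ to $\min\{p,t-1\}$ can be subtracted. We can therefore arrange that
\[
r:=\res{\rho+1}\geq\min\{p,t-1\}\geq1.
\]
Let $K$ consist of both drops in each unused coordinate of type $\ty C$.

Here $\rho=r-1$. Every score is at least $-2(t+1-r)$, and thin coordinates have nonnegative scores. Whether $r\geq p$ or $r\geq t-1$, we have $p-1\leq2r$ and $(t+1-r)(p-1)\leq(t+2)r$. Hence
\[
s\geq2r(g-t)-2(t+1-r)(p-1)\geq2r(g-2t-2)\geq2rt.
\]
On the other hand, $R\leq2(p-1)\leq4r$ and $|K|\geq2(\nu-3t+2)$. By \eqref{n2}, the bound \eqref{up1} is less than $r(t-1)$, a contradiction.

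\medskip
\noindent\textbf{Case 3: $g+q<t$.}
Now $l\leq2t-1$ and $k\geq\nu-2t+1>t$. We first change the codeword. By altering thin coordinates of $x_0$ one at a time, we reach a point $x$ with $d(x,c)=t+1$. No codeword is closer to $x$, and each neighbor of $x$ is covered. As in Lemma \ref{partition}, the sets $\Supp(c'-x)$ with $c'\in\EC$ and $d(c',x)=t+1$ partition the directions available at $x$. The long coordinates supply $l$ positive and $l$ negative directions. So one of these codewords has at least as many long coordinates equal to $0$ as long coordinates greater than $1$.

Call this codeword $c$ from now on. Let $b$ be the number of its long coordinates that equal $0$ or $1$, and put $b':=l-b$. Then $b'\leq b$ and $b\geq1$. At most $t+1$ coordinates have type $\ty B$ or $\ty E$.

Start from $t$ flat steps in thin coordinates, and select $\min\{b,t-1\}$ of the $b$ coordinates. Each offers a lift or a drop. Substituting some of these for thin steps other than the last one gives $\min\{b,t-1\}+1$ consecutive residues $\rho$. We can therefore arrange that $\rho\geq\min\{b,t-1\}$. No step creates a new coordinate of type $\ty B$ or $\ty E$. Let $K$ consist of the steps in the unused thin coordinates. Then $|K|\geq\nu-3t+2$ and $R\leq b+2b'$. By \eqref{up1} and \eqref{n2}, it is enough to prove that
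\begin{equation}\label{goal}
s\geq\tfrac12(t-1)(b+2b').
\end{equation}

Suppose that $\rho\geq t-1$. Only types $\ty B$ and $\ty E$ can have negative scores, and these are at least $-2$. Thus $s\geq(t-1)(k-t)-2(t+1)$. For $t\geq3$, \eqref{n1} gives $k-t\geq4(t-1)$. For $t=2$, we have $l\leq3$ and $\nu\geq13$, so $k-t\geq8$. In both cases $s\geq\frac12(t-1)(3t-2)$. Since $b+2b'=l+b'\leq3t-2$, this proves \eqref{goal}.

Suppose that $\rho\leq t-2$. Then $1\leq b\leq\rho$, so $t\geq3$ and $k\geq\nu-2\rho$. The $b$ coordinates do not have type $\ty E$, so their scores are at least $\rho-1-t$. The other $b'$ long coordinates have scores at least $2\rho-2t$. Using $b'\leq b\leq\rho$ and \eqref{n1},
\[
s\geq\rho(\nu-2\rho-t)-\rho(t+1-\rho)-2\rho(t-\rho)=\rho(\nu-4t-1+\rho)\geq\rho(3t-5)\geq\tfrac32\rho(t-1).
\]
Since $b+2b'\leq3\rho$, this proves \eqref{goal}.
\end{proof}

\section{Codes of radius one}\label{S7}

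For $t=1$ the local count becomes an exact identity. It leaves one family of grids, which is excluded by an eigenvalue argument.

\begin{theorem}\label{one}
If $n\geq3$ and $\Gr$ has a $1$-perfect code, then $\Gr=[0,1]^n$.
\end{theorem}

\begin{proof}
We work in $\Gr$ and suppose that $l\geq1$. Let $k:=n-l$. For $z\in\Gr$, let $c(z)$ be the codeword covering $z$, let $B(z)$ be the $1$-ball centered at $z$, and let $\deg z:=|B(z)|-1$. Assign types to the coordinates of $z$ as in Section \ref{S6}, but using all available directions. Let $a(z)$, $g(z)$, $q(z)$, $f(z)$ count the types $\ty B$, $\ty C$, $\ty D$, $\ty E$. Thus $a(z)$ is the number of long coordinates in which $z$ lies on the boundary, and $\deg z=k+2l-a(z)$.

Let $\delta(x)$ be the number of codewords of the form $x+2\alpha$, with $\alpha$ a direction. By Lemma \ref{partition}, $\delta(x)\equiv\deg x+1\pmod2$ for $x\notin\Co$. Hence
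\[
\varepsilon(x):=\delta(x)-\mathbf1(x\notin\Co\text{ and }\deg x\text{ is even})\geq0.
\]
Let $A_i$ be the adjacency operator in the $i$-th coordinate, let $T:=\mathrm{Id}+\sum_iA_i$, and let $\chi$ be the indicator function of $\Co$. Then $T\chi=1$ and $\sum_iA_i^2\chi=\delta+\chi\deg$. The $A_i$ commute, so applying $\sum_iA_i^2$ to $T\chi=1$ gives
\[
\sum_{x\in B(z)}\delta(x)=a(z)+q(z)+2f(z)+\deg z-\deg c(z).
\]
Exactly $k+q(z)+2f(z)$ neighbors of $z$ have the same degree as $z$. The degrees of the other $a(z)+2g(z)+q(z)$ neighbors differ from it by one. Subtracting the number of points of even degree in $B(z)\setminus\{c(z)\}$, we obtain
\begin{equation}\label{exact}
0\leq\sum_{x\in B(z)}\varepsilon(x)=
\begin{cases}
a(z)-k-2\cdot\mathbf1(\deg c(z)>\deg z)&\text{if }\deg z\text{ is even},\\
2f(z)-2g(z)+2\cdot\mathbf1(\deg c(z)<\deg z)&\text{if }\deg z\text{ is odd}.
\end{cases}
\end{equation}
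There is a point of even degree with $a(z)\leq1$. Therefore $k\leq1$.

\medskip
\noindent\textbf{Case 1: $k=1$.}
By \eqref{exact}, if $a(z)=1$ then $\varepsilon$ vanishes on $B(z)$ and $a(c(z))\geq1$. So a point with $a=0$ that has a long coordinate equal to $1$ is not a codeword, and it has $\delta=\varepsilon=0$. Let $z$ have all its long coordinates equal to $1$. Since $l\geq2$, the function $\varepsilon$ vanishes on $B(z)$ and $a(c(z))=1$. As $f(z)=0$, \eqref{exact} gives $g(z)=1$. Thus exactly one coordinate $j$ has $m_j=3$, and some coordinate $i$ has $m_i\geq4$.

Every point $x$ with $a(x)=0$ has $x_j=1$, so $x\notin\Co$ and $\delta(x)=0$. Hence $c(x)=x+\alpha$ has $a=1$. The point $x-\alpha$ has $\delta\geq1$, so it also has $a=1$. This forces $\alpha=\pm e_j$. The points with $a=0$ contain a unit square, spanned by the thin coordinate and the coordinate $i$. Two of its vertices have the same $\alpha$, and their codewords are at distance at most two, a contradiction.

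\medskip
\noindent\textbf{Case 2: $k=0$.}
By \eqref{exact}, $\varepsilon$ vanishes on $B(z)$ whenever $a(z)=0$. Hence
\begin{equation}\label{star}
x+2\alpha\notin\Co\quad\text{for every direction $\alpha$ and every $x$ with }a(x)=1.
\end{equation}
Let $m_1$ be the largest of the $m_i$, and let $z=(0,1,\dots,1)$. By \eqref{exact}, $g(z)\leq\mathbf1(a(c(z))=2)$. Since $n\geq3$, this implies $m_1\geq4$. If $a(c(z))=2$, then $a(c(z)+2e_1)=1$, contrary to \eqref{star}. Thus $g(z)=0$ and all $m_i\geq4$. By \eqref{star} again, no codeword has $a=2$.

Suppose that $m_1\geq5$, and let $F$ be the set of points $(1,0,x_3,\dots,x_n)$ with $a=1$. If $x\in F$ then $a(x+2e_1)=1$, so $F$ contains no codeword. Hence $c(x)\in\{x+e_1,x+e_2\}$ for all $x\in F$. It follows that $F$ contains no path with three vertices, so $n=3$ and $m_3=4$. But then \eqref{star}, applied along the third coordinate, excludes $x+e_2$. The two points of $F$ give codewords at distance one, a contradiction. Therefore $\Gr=[0,3]^n$.

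If $\varphi=(1\pm\sqrt5)/2$, then $(1,\varphi,\varphi,1)$ is an eigenvector of the path with four vertices. Its eigenvalue is $\varphi$, and the sum of its entries is $2\varphi^2$, which has norm $4$. For every $j\equiv n\pmod2$ with $|j|\leq n$, a tensor product $v$ of $n$ such vectors is an eigenvector of $T$ with eigenvalue $\Lambda=(n+2+j\sqrt5)/2$. From $T\chi=1$ we get
\[
\Lambda\sum_{c\in\Co}v(c)=\sum_{x\in\Gr}v(x)\quad\text{in }\mathbb{Z}[\varphi].
\]
Taking norms, $((n+2)^2-5j^2)/4$ divides $4^n$. Choose $j=1$ if $n$ is odd, $j=0$ if $4\mid n$, and $j=2$ otherwise. For $n\geq3$ this norm is odd and greater than one, a contradiction.
\end{proof}

\section*{Conclusion}

In this work, the grids that admit a $t$-perfect code are determined for every $t\geq1$, and all such codes in grids other than hypercubes are listed. In dimension at least three, a coordinate with three or more symbols leaves only single words, antipodal pairs and zigzags. For $t=1$ this contrasts with $\mathbb{Z}^n$, which has perfect codes in every dimension.

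The binary $1$-perfect codes enter the classification only through their parameters, and nothing is added here to their description. Two related questions remain. One is to classify the perfect codes in products that contain both paths and cycles. The other is whether Lemma \ref{score} has a version for packings that improves the Hamming bound for grid codes by a definite factor.

\end{document}
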